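\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\E{\mathbf{E}\,}
\def\nor{\mathcal{N}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}
\def\DE{\mathcal{DE}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Independence from multiple data-weighting: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MWeICA algorithm for Independent Component Analysis rests on a theorem of
Bedychaj, Spurek, Struski and Tabor: if a random vector $\Y$ has uncorrelated
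components after weighting by $\nor(m,\cov\Y)$, for all $m$ in a ball, then its
components are independent. In this paper we prove the theorem in two short
steps, in every dimension. The first is a known computation with the cumulant
generating function. The second removes the weight by exchanging one coordinate
between two copies of $\Y$ and using $e^{-s}\ge 1-s$. Earlier arguments treat
only weights which factor over the coordinates, and the theorem does not assume
this.
\end{abstract}

\section{Introduction}

Independent Component Analysis (ICA) asks for a linear map which makes the
coordinates of a random vector independent. Correlations are much easier to
estimate than dependence, so it is useful to express independence through
covariance matrices alone. One matrix cannot do this, but the data can be
weighted in many ways, and each weighting supplies a matrix. The WeICA method
\citep{spurek2018} diagonalizes two such matrices. Its successor MWeICA
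\citep{bedychaj2019} diagonalizes many, using normal weights whose covariance is
that of the data. The main theoretical result of the latter paper (Theorem~2 and
Corollary~2 there) says that exact diagonalization forces independence.

We first recall the existing approaches to this result. \citet{bedychaj2019}
work in dimension two. They differentiate an identity between weighted moments,
factor all mixed moments by induction over two indices, and identify the
weighted density from its moments. Their proof uses weights with identity
covariance, so after rescaling it covers the case when the components are
already known to be uncorrelated. The later paper \citep{bedychaj2020} quotes
the result with identity covariance in the weight.

Another line of work uses the Hessian of the cumulant generating function, which
\citet{yeredor2000} applied to source separation. \citet{theis2004}
characterizes independence by a diagonal Hessian of the logarithm of the density
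or of the characteristic function. The closest result is due to
\citet[Theorems~1 and~2]{todros2012}: two random vectors are independent if
their weighted cross-covariance vanishes for all parameters near the origin,
where each vector receives its own exponential or spherical normal weight. An
ICA method built on such weights is given in \citep{todros2013}.

In both weighted criteria the weight is a product, and one returns to the
original vector by dividing by it. The weight $\nor(m,\cov\Y)$ is a product only
if $\cov\Y$ is diagonal, and this is part of what has to be proved. Whitening
does not settle the matter, because it changes the coordinates to which the
hypothesis refers. For a general normal weight the statement is in fact false,
see Section~\ref{sec:examples}.

In this paper we give a short proof of the theorem as stated. Its first step is
the Hessian argument just described, for which we claim no novelty. Our
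contribution is the second step, which shows in a few lines that the weight must
be a product. We know of no earlier proof which includes this point. The
covariance inequality used there is a special case of a result of
\citet{lehmann1966} on likelihood ratio dependence. We derive it directly, by
combining Chebyshev's device of two independent copies with the usual proof of
Gibbs' inequality. Notation is fixed in Section~\ref{sec:weighted}, and the
proof is in Section~\ref{sec:theory}.

\section{Weighted data}\label{sec:weighted}

We keep the setting of \citet{bedychaj2019}. Let $\X$ be a random vector in
$\R^d$ with density $f$ and finite second moments. Hyperplanes have probability
zero, so $\cov\X$ is positive definite. We write $\nor(m,\Sigma)$ for the normal
density with mean $m$ and covariance $\Sigma$, and $\X_{[m]}$ for a random
vector whose density is proportional to
$$
x\mapsto \nor(m,\cov\X)(x)\,f(x).
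$$
Components are \emph{uncorrelated} if their covariance matrix is diagonal (the
term in \citep{bedychaj2019} is ``linearly independent''). Independence always
means mutual independence.

We need one textbook fact, which we recall with its proof.

\begin{observation}\label{ob:mgf}
Let $\Z$ be a random vector with $\E e^{t\cdot\Z}<\infty$ for all $t\in\R^d$.
Suppose that $\E e^{t\cdot\Z}=\prod_j\E e^{t_jZ_j}$ for all $t$ near $0$.

Then the components of $\Z$ are independent.
\end{observation}

\begin{proof}
Let $\Z^*$ have independent components with the same marginals as $\Z$. For each
$t\in\R^d$ the entire functions $z\mapsto\E e^{z\,t\cdot\Z}$ and
$z\mapsto\E e^{z\,t\cdot\Z^*}$ agree for small real $z$, hence also at
$z=\sqrt{-1}$. So $\Z$ and $\Z^*$ have the same characteristic function, and
therefore the same law.
\end{proof}

\section{Theory: independence criterion}\label{sec:theory}

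The following statement is Theorem~2 of \citet{bedychaj2019}.

\begin{theorem}\label{th:main}
Let $\Y$ be a random vector in $\R^d$ with density $f$ and finite second
moments. Suppose that $\cov\Y_{[m]}$ is diagonal for all $m$ in some ball
$B(p,r)$, $r>0$.

Then the components of $\Y$ are independent.
\end{theorem}

\begin{proof}
Put $\Sigma=\cov\Y$, $P=\Sigma^{-1}$ and $\Z=\Y_{[p]}$.

\medskip\noindent
\textbf{STEP 1.} \emph{The components of $\Z$ are independent.}
Expanding the square in the exponent gives
$$
\nor(p+\Sigma t,\Sigma)(x)=c_t\,e^{t\cdot x}\,\nor(p,\Sigma)(x),
$$
where $c_t>0$ does not depend on $x$. The left side is bounded in $x$, so
$K(t)=\log\E e^{t\cdot\Z}$ is finite on $\R^d$. We may therefore differentiate
under the expectation:
\begin{equation}\label{eq:hess}
\partial_i\partial_jK(t)
=\frac{\E Z_iZ_je^{t\cdot\Z}}{\E e^{t\cdot\Z}}
-\frac{\E Z_ie^{t\cdot\Z}}{\E e^{t\cdot\Z}}\cdot
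 \frac{\E Z_je^{t\cdot\Z}}{\E e^{t\cdot\Z}}
=\bigl(\cov\Y_{[p+\Sigma t]}\bigr)_{ij}.
\end{equation}
For $i\ne j$ this vanishes on a small cube centered at $0$. On that cube
$\partial_jK$ depends only on $t_j$, and since $K(0)=0$ we get
$K(t)=\sum_jK(t_je_j)$, where $e_1,\ldots,e_d$ is the standard basis. By
Observation~\ref{ob:mgf} the density of $\Z$ is a product. Dividing it by
$\nor(p,\Sigma)$, we may take
\begin{equation}\label{eq:form}
f(x)=h_1(x_1)\cdots h_d(x_d)\,\exp\Bigl(\sum_{j<k}P_{jk}x_jx_k\Bigr)
\end{equation}
for some nonnegative functions $h_j$.

\medskip\noindent
\textbf{STEP 2.} \emph{The matrix $P$ is diagonal.}
Fix $i$ and split $x$ into $u=x_i$ and $v=(x_j)_{j\ne i}$. Put
$$
\ell(v)=\sum_{j\ne i}P_{ij}x_j,\qquad T=\sum_{j\ne i}P_{ij}Y_j.
$$
By \eqref{eq:form}, $f$ has the form $f(u,v)=a(u)\,b(v)\,e^{u\ell(v)}$. Hence,
with $s=(u-u')\bigl(\ell(v)-\ell(v')\bigr)$,
\begin{equation}\label{eq:swap}
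f(u',v)f(u,v')=e^{-s}f(u,v)f(u',v')\ \ge\ (1-s)\,f(u,v)f(u',v').
\end{equation}
Both sides are integrable, since $\Y$ has finite second moments. Integrating
over $u,v,u',v'$ gives $1\ge 1-2\cov(Y_i,T)$, that is, $\cov(Y_i,T)\ge0$.

On the other hand, $P\Sigma=I$ says that $(P\Y)_i=P_{ii}Y_i+T$ is uncorrelated
with every $Y_j$, $j\ne i$, and so with $T$. As $P_{ii}>0$,
\begin{equation}\label{eq:var}
\var T=-P_{ii}\cov(Y_i,T)\le0.
\end{equation}
Since $\Sigma$ is positive definite, the coefficients $P_{ij}$, $j\ne i$, of $T$
all vanish. This holds for every $i$, so \eqref{eq:form} reads
$f(x)=h_1(x_1)\cdots h_d(x_d)$.
\end{proof}

The form of the result used in ICA, Corollary~2 of \citet{bedychaj2019}, follows
by a change of coordinates.

\begin{corollary}\label{co:ica}
Let $\X$ be a random vector in $\R^d$ with a density and finite second moments,
and let $W$ be an invertible $d\times d$ matrix. Suppose that
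$W^T(\cov\X_{[m]})W$ is diagonal for all $m\in\R^d$, or just for all $m$ in some
ball.

Then the components of $W^T\X$ are independent.
\end{corollary}

\begin{proof}
Put $\Y=W^T\X$. Since $\cov\Y=W^T(\cov\X)W$, the weight
$\nor(W^Tm,\cov\Y)(W^Tx)$ is a constant multiple of $\nor(m,\cov\X)(x)$. Thus
$\Y_{[W^Tm]}$ has the law of $W^T\X_{[m]}$, and its covariance is
$W^T(\cov\X_{[m]})W$. The image of a ball under $W^T$ contains a ball, so
Theorem~\ref{th:main} applies.
\end{proof}

\section{Examples and comparison}\label{sec:examples}

In this section we show what each step is needed for and compare the proof with
the earlier ones. Nothing here is used above.

\paragraph{General normal weights}
Step~1 remains valid if the covariance of the weight is any fixed positive
definite matrix $C$, but the theorem does not. Take $\Y\sim\nor(0,S)$ in $\R^2$
and the weights $\nor(m,C)$, where
$$
S^{-1}=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad
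C^{-1}=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
$$
For every $m$ the weighted vector is normal with covariance
$(S^{-1}+C^{-1})^{-1}=\frac14I$, while $Y_1$ and $Y_2$ have correlation
$\frac12$. Any proof of Theorem~\ref{th:main} must therefore use the relation
between the weight and $\cov\Y$. Ours uses it once, in \eqref{eq:var}.

\paragraph{Product weights}
If $C$ is diagonal, the exponential factor in \eqref{eq:form} is absent and
Step~1 is the whole proof, with no moment assumption on $\Y$. For $C=I$ this is
the version quoted by \citet{bedychaj2020}. In this special case we add nothing
essential to the method of \citet{todros2012}.

\paragraph{Vectors without a density}
Theorem~\ref{th:main} holds for every $\Y$ with a finite invertible covariance
matrix, if $\Y_{[m]}$ is defined by weighting the law of $\Y$. Step~1 shows that
the law of $\Z$ is a product measure, and $\Y$ has a density of the form
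\eqref{eq:form} with respect to it. Step~2 then applies with this measure in
place of Lebesgue measure.

\paragraph{Comparison with the moment proof}
Formula \eqref{eq:hess} and Observation~\ref{ob:mgf} replace all three steps of
the proof in \citep{bedychaj2019}. There is no induction over mixed moments, no
moment problem whose determinacy has to be checked, and no passage from two to
$d$ dimensions. The case which that proof leaves out, a covariance matrix not
known to be diagonal, costs the two lines \eqref{eq:swap} and \eqref{eq:var}.

\section{Conclusion}

We have proved the independence criterion behind MWeICA in every dimension, for
an arbitrary ball of centers and for the weights which the algorithm actually
uses. Diagonal weighted covariances make the weighted density a product, and an
exchange of one coordinate shows that the weight is a product too. Beyond
calculus and linear algebra, the proof needs only the identity theorem in one
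complex variable and the uniqueness theorem for characteristic functions.

\end{document}
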